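# Estimating Incentive Effects at Optimal Rates When Actions Are Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaynar and Siddiq (2023) estimate the outcome distributions of $m$ hidden actions over $d$ outcomes from $n$ independent contract–outcome pairs, with action costs known. Their estimator is computed by integer programming and is consistent under a fixed-point condition. We show that this condition can fail in a simple uniform experiment and is not needed. If contracts have a density and every action is used, least squares is consistent whenever the model is identified. Identification is automatic for distinct costs and connected support. Suppose further that the density is bounded, and locally bounded away from zero on a connected open set of full probability. For distinct costs, we then give a polynomial-time estimator that recovers the *differences* between outcome distributions at rate $1/n$ and the distributions themselves at rate $n^{-1/2}$. When all outcome probabilities are positive, both rates are optimal and the estimator attains the local asymptotic minimax bound. For densities bounded above and below on a cube, and fixed $\min\{m,d\}$, the rates take effect at a polynomial sample size. For general densities and growing $m,d$, we prove a superpolynomial lower bound for statistical query algorithms.

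## 1. Introduction

An online labor platform can randomize pay and record output, but it cannot record effort. In the moral hazard model of Grossman and Hart (1983), the effect of pay on output is determined by a matrix $\pi$ whose rows are the outcome distributions of the worker's actions. A platform that knows this matrix can compute an optimal contract, so it matters how accurately the matrix can be learned from an experiment.

Kaynar and Siddiq (2023), henceforth KS, formulated this estimation problem. Their estimator seeks a matrix that agrees with the outcome frequencies implied by its own best responses. Their main theorem states that it is consistent exactly when the true matrix is the only one with this property in the population. They give no convergence rate for the parameter, and their algorithms solve integer programs.

We strengthen this theorem in three ways.

1. **Consistency without the fixed-point condition.** Least squares is consistent whenever the parameter is identified, and it obeys a finite-sample bound (Theorem 1). If every action is used, distinct costs and a contract density with connected support suffice for identification (Proposition 1).
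2. **Optimal rates.** Our main result, Theorem 4, assumes distinct costs and a bounded, connected design (Assumption 2). It gives rate $1/n$ for all differences between rows and rate $n^{-1/2}$ for the rows. For positive outcome probabilities, neither the rates nor the limiting covariance can be improved (Theorem 5).
3. **Polynomial time.** The estimator in Theorem 4 uses averaging, clustering and $O(\log n)$ linear programs. For densities bounded above and below on a cube, its sample requirement is polynomial when either the number of actions or the number of outcomes is fixed.

The two rates have a simple source. Output jumps where the agent switches from action $a$ to action $b$, which happens on the hyperplane $(\pi_a-\pi_b)\cdot r=c_a-c_b$. A jump can be located to within order $1/n$, and the known cost difference converts its location into the vector $\pi_a-\pi_b$. Only a shift common to all rows remains, and every observation is informative about that shift.

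The results have limits. Like the main model of KS, ours has identical risk-neutral agents and known costs. The sample size at which the optimal rates take effect grows exponentially in $\min\{m,d\}$, and we have not optimized exponents. Theorem 3 shows that superpolynomial growth is unavoidable for statistical query algorithms under general designs, but it does not cover connected ones. We report no experiments.

Section 2 treats consistency, Section 3 constructs preliminary estimates, Section 4 refines them, and Section 5 concludes. The proofs are in the electronic companion.

### 1.1. Related Literature

KS is the closest work, and we know of no later convergence rate for their problem. Zuo (2024) uses instrumental variables in a different moral hazard model. Much of the literature on learning contracts lets the principal choose contracts adaptively and measures her payoff (Zhu et al. 2023, Chen et al. 2024, Ai et al. 2026). In that setting, Bacchiocchi et al. (2024) obtain polynomial sample complexity for a fixed number of actions. Our data are passive, and no contract is observed twice. We share with Zhu et al. and Ai et al. the use of the classical monotonicity of best responses.

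Rate $1/n$ for the location of a jump is well known in threshold and change-plane regression (Chan 1993, Kang et al. 2022) and in nonregular structural models (Chernozhukov and Hong 2004). In change-plane regression, the levels on the two sides are separate parameters, each estimated at rate $n^{-1/2}$. Here the agent's optimality ties the levels to the boundaries. We must also find many regions, and match them to costs, without a global search.

Our algorithms combine known techniques. Splitting and merging cells comes from boosting with branching programs (Mansour and McAllester 2002), which Kalai (2004) combined with a covariance inequality to learn monotone single-index functions. We prove such an inequality for the agent's vector-valued response. Diakonikolas et al. (2026) use recursive partitioning for multi-index models under log-concave designs, with guarantees on classification error. Our refinement uses localization near a boundary (Awasthi et al. 2017), the suboptimality loss of inverse optimization (Mohajerin Esfahani et al. 2018), and a correction for label noise (Natarajan et al. 2013). We match rows to costs through the transport dual of Aurenhammer et al. (1998).

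Our computational lower bound applies the Fourier method of Blum et al. (1994) to a variant of the tribes construction (Ben-Or and Linial 1985). Diakonikolas et al. (2025) prove statistical query hardness for noisy multiclass classification. Their instances need not satisfy our constraint that the noise matrix equal the classifier's weights.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb I\{\cdot\}$ for an indicator, and $Q=[0,1]^d$. For a matrix $D$ with rows $D_a$, let
$$\|D\|_\circ=\max_{a,b}\|D_a-D_b\|_1 .$$
This seminorm ignores a shift common to all rows. "Area" means $(d-1)$-dimensional volume. The letter $C$ denotes an absolute constant that may change between uses.

## 2. Estimator

This section states the model, examines the fixed-point condition, and proves consistency without it.

### 2.1. Principal-Agent Model and Contract Data

There are $m\ge2$ actions with known costs $c_a$, and $d\ge2$ outcomes. Put $k=\min\{m,d\}$. Contracts are bounded, so after rescaling payments and costs they lie in $Q$. Under a matrix $\pi$ and a contract $r$, action $a$ has utility
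$$U_a(\pi,r)=\pi_a\cdot r-c_a .$$
Let $a_\pi(r)$ be the maximizer with the smallest index, and let $g_\pi(r)=\pi_{a_\pi(r)}$. For the true matrix $\pi^0$ we write $U^0_a$, $a^0$ and $g^0$. An outcome is recorded as a standard basis vector $y\in\mathbb R^d$. The parameter set $\Pi$ is any compact set of row-stochastic matrices.

**Assumption 1 (Data).** *The observations $(r^i,y^i)$, $i\le n$, are independent copies of $(r,y)$, where* (i) *$r$ has a density $f$ with support $R\subseteq Q$,* (ii) *$\mathbb E[y\mid r]=g^0(r)$ with $\pi^0\in\Pi$, and* (iii) *$p_a:=\Pr(a^0(r)=a)>0$ for every $a$.*

KS also require a continuous density, and they impose (iii) at every matrix in $\Pi$.[^1] Define
$$p=\min_a p_a,\qquad \Delta=\min_{a\ne b}\|\pi^0_a-\pi^0_b\| .$$
By (iii) the rows are distinct. Hence $\Delta>0$, and ties have probability zero.

### 2.2. Estimator Formulation

Assumption 2 of KS requires that $\pi^0$ be the only solution in $\Pi$ of
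$$\pi_a=\mathbb E[y\mid a\text{ is optimal at }r\text{ under }\pi]\quad\text{for all }a.\tag{1}$$
Their limiting loss vanishes at every solution of (1), and there can be a continuum of solutions.

**Example 1.** Let $m=d=2$ and $c=(0,0.05)$. A contract pays a base amount, plus a bonus on success. The two amounts are independent and uniform on $[0,1/2]$. Let $q_a$ be the success probability of action $a$. Take $\Pi=\{q_1\in[0.2,0.5],\ q_2\in[0.7,0.9]\}$, so that every candidate uses both actions, and let the truth be $(0.3,0.8)$.

The agent takes action 2 when the bonus exceeds $0.1$. A candidate $(q_1,0.8)$ with $q_1\in(0.3,0.5]$ puts the threshold at $t=0.05/(0.8-q_1)>0.1$. Above $t$ the success rate is $0.8$. Below $t$ it is
$$0.8-0.5\cdot 0.1/t=q_1 .$$
Every such candidate therefore solves (1).

Equation (1) checks only the average outcome in each region, so it misses a jump inside a region. Squared error detects such a jump. Let $\hat\pi^{\rm LS}\in\Pi$ come within $1/n$ of the infimum in
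$$\text{(PA-LS)}\qquad \inf_{\pi\in\Pi}\ \frac1n\sum_{i=1}^n\|y^i-g_\pi(r^i)\|^2 .$$

### 2.3. Statistical Consistency

Call $\pi^0$ *identified* if no other $\pi\in\Pi$ has $g_\pi(r)=g^0(r)$ almost surely.

**Theorem 1.** *Let Assumption 1 hold.*

(i) *For $\delta\in(0,1)$, put $\varepsilon^2=C\,[md\log(mdn)+\log(1/\delta)]/n$. With probability at least $1-\delta$,*
$$\mathbb E_r\|g_{\hat\pi^{\rm LS}}(r)-g^0(r)\|^2\le\varepsilon^2 .$$
*On this event, if $\varepsilon^2<p\Delta^2/4$, some permutation $\sigma$ satisfies $\sum_ap_a\|\hat\pi^{\rm LS}_{\sigma(a)}-\pi^0_a\|^2\le\varepsilon^2$.*

(ii) *If $\pi^0$ is identified, then $\hat\pi^{\rm LS}\to\pi^0$ almost surely.*

Identification is necessary: if two matrices generate the same data, no estimator is consistent at both.

**Proposition 1.** *Under Assumption 1, $\pi^0$ is identified if either* (i) *it is the only solution of* (1) *in $\Pi$, or* (ii) *$R$ is connected and the costs are distinct.*

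Thus Theorem 1 covers the cases in which KS prove consistency. It also covers Example 1 and the unrestricted parameter set.

## 3. Construction of Candidate Distributions

PA-LS is a nonconvex problem. In this section we estimate the unordered rows of $\pi^0$ in polynomial time. We need a constant $K\ge1$ such that
$$\Pr(|v\cdot r-t|\le h)\le Kh\quad\text{for all unit vectors }v,\ t\in\mathbb R,\ h>0.\tag{2}$$
If $f\le B$, then $K=3B$ works by Fact 1 in the companion. The algorithms do not need to know $K$.

### 3.1. Algorithm and Finite-Sample Error

Within any set of contracts, the agent shifts probability toward outcomes that are paid more. If the set mixes several actions, some payment is therefore correlated with its outcome, and splitting on that payment improves prediction. Merging cells with similar predictions keeps their number small.

**Algorithm 1 (Split and Merge).** Let $n\ge32$ and $N=\lfloor(n/4)^{1/3}\rfloor$. Let $G_0$ be a constant probability vector. For $t=1,\dots,N$:

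1. Draw an outcome $j$ and a threshold $\tau\in[0,1]$ uniformly. Form cells by splitting each level set of $G_{t-1}$ according to whether $r_j>\tau$.
2. From $N^2$ unused observations, let $\hat\mu(r)$ be the average outcome vector in the cell of $r$. Use any probability vector for an empty cell.
3. Take $N$ unused reference contracts. Let $G_t(r)$ be the value of $\hat\mu$ at a reference contract that is nearest to $\hat\mu(r)$, breaking ties by index.

Finally, evaluate $G_N$ at $N^2$ unused contracts and apply k-means++ seeding with $m$ centers, repeating a center if necessary. Output the centers $v_1,\dots,v_m$ and the cluster proportions $q_1,\dots,q_m$.

The algorithm uses at most $n/2$ observations. Each $G_t$ is evaluated by $t$ table lookups, so the running time is polynomial in $n,m,d$.

**Theorem 2.** *Let Assumption 1 and* (2) *hold. Let $W$ be the quadratic Wasserstein distance between the distribution with masses $q_l$ at $v_l$ and the distribution with masses $p_a$ at $\pi^0_a$. Then*
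$$\mathbb E\,W^2\le C\,m^2\sqrt{Kd}\;n^{-1/(6k+6)} .$$

Unlike averaging over small balls of contracts, this procedure has no exponential dependence on $d$ when $m$ is fixed.

### 3.2. A Computational Lower Bound

A *statistical query* algorithm (Kearns 1998) accesses data only through averages. It submits functions of $(r,y)$ with values in $[-1,1]$ and receives their expectations up to an adversarial error $\tau$.

**Theorem 3.** *Let $s\ge2$ be an integer and $m=2^{6s+1}$. There is a family of instances satisfying Assumption 1 and* (2), *with a common vector of distinct costs and*
$$d\le m,\qquad p=1/m,\qquad K\le12\log_2m,\qquad \Delta\ge1/(2\log_2m),$$
*for which the following holds. Suppose an algorithm makes $M$ statistical queries and outputs $m$ vectors. Suppose that on every instance, with probability at least $1/2$, one of them is at distance less than $1/(4\log_2m)$ from a row of $\pi^0$. Then*
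$$M/\tau^2\ge2^{s(s-1)}/11=m^{\Omega(\log m)} .$$

By Theorem 1, PA-LS recovers every row of these instances from polynomially many observations, so the obstacle is computational. The contract densities in the family are unknown to the algorithm and have disconnected support.

## 4. Linear Programming Estimator and Optimal Rates

We now assign costs to the candidate distributions and refine them.

### 4.1. Design Condition

**Assumption 2 (Design).** *The costs are distinct. The density $f$ is bounded, and it is locally bounded away from zero on a connected open set of probability one.*

This holds, for example, for distinct costs and a uniform design on a convex body. Put $\gamma=\min_{a\ne b}|c_a-c_b|$. Let $H_{ab}=\{r:U^0_a(r)=U^0_b(r)\}$, with unit normal $\nu_{ab}$ in the direction of $\pi_a^0-\pi_b^0$. The next definition measures how well the design covers these boundaries. We take $f=0$ outside $Q$.

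**Definition 1.** Let $\lambda\in(0,1]$. Actions $a,b$ are *linked* if there is a measurable $F\subseteq H_{ab}\cap Q$ such that

(i) at every point $x+t\nu_{ab}$ with $x\in F$ and $|t|\le\lambda$, we have $f\ge\lambda$ and $\min\{U^0_a,U^0_b\}\ge U^0_l+\lambda$ for all $l\ne a,b$;

(ii) $\int_F(v\cdot x)^2\,dx\ge\lambda\|v\|_1^2$ for all $v\in\mathbb R^d$.

We call $\lambda$ a *boundary constant* if the linked pairs form a connected graph on the actions. In that case set
$$\Lambda=\frac{mdK}{p\gamma\lambda}.$$

**Proposition 2.** *Let Assumptions 1 and 2 hold.* (i) *A boundary constant exists, and one constant serves for all matrices near $\pi^0$.* (ii) *If $1/B\le f\le B$ on $Q$, one can take $\Lambda\le(Bmd/(p\gamma))^C$.*

### 4.2. Algorithm Overview

**Algorithm 2 (PA-LP).**[^2]

1. *Candidates.* Run Algorithm 1 within the first $n'=\lfloor n/2\rfloor$ observations.

2. *Labels.* Find $\hat\kappa\in\mathbb R^m$ minimizing
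$$\Phi_n(\kappa)=\frac1{n'}\sum_{i\le n'}\max_l(v_l\cdot r^i-\kappa_l)+\sum_lq_l\kappa_l .$$
Match candidates to actions so that $\hat\kappa$ and $c$ have the same order. Call the resulting matrix $\tilde\pi$, and set $\theta=\tilde\pi$.

3. *Differences.* Let $\chi=1/(24k+24)$ and $T=\lfloor(1-\chi)\log_2n\rfloor$. For $t=T,\dots,1$, put $h=2^t/n$ and take $n_t=\lfloor n/(4t^2)\rfloor$ unused observations from the second half. Retain observation $i$ if exactly two actions $a<b$ are within $h$ of the maximum utility at $r^i$ under $\theta$. For such $i$ define
$$u_i(\theta')=U_a(\theta',r^i)-U_b(\theta',r^i),\qquad z_i=\frac{(y^i-\tilde\pi_b)\cdot(\tilde\pi_a-\tilde\pi_b)}{\|\tilde\pi_a-\tilde\pi_b\|^2}.$$
Replace $\theta$ by a solution of
$$\min_{\theta'}\ \frac1{n_t}\sum_{i\text{ retained}}\big[\max\{u_i(\theta'),0\}-z_iu_i(\theta')\big]\tag{3}$$
subject to $\|\theta'-\theta\|_\circ\le h$, $\theta'_1=\theta_1$, and unit row sums.

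4. *Common shift.* Assign each of the $n$ observations to the action $a_\theta(r^i)$. Let $\hat p_a$ be the fraction assigned to $a$, and let $\omega_a$ be their average outcome vector. Find $\hat s$ minimizing
$$\sum_{a,j}\frac{\hat p_a}{\omega_{aj}+n^{-1/4}}(\theta_{aj}+s_j-\omega_{aj})^2\quad\text{subject to}\quad\sum_js_j=0 .$$
Output $\hat\pi_a=\theta_a+\hat s$.

Steps 2 and 3 consist of $O(\log n)$ linear programs of polynomial size, and Step 4 has a closed form. In (3), $z_i$ is a nearly unbiased estimate of the indicator that the agent chose $a$. The objective thus estimates how suboptimal the hidden action appears under $\theta'$.

### 4.3. Convergence Rates and Efficiency

When all entries of $\pi^0$ are positive, define
$$\beta_j=\Big(\sum_a\frac{p_a}{\pi^0_{aj}}\Big)^{-1},\qquad \Sigma=\operatorname{diag}(\beta)-\frac{\beta\beta^\top}{\sum_j\beta_j}.\tag{4}$$

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\hat\pi$ be the output of PA-LP.*

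(i) *If $\delta\in(0,1)$ and $n\ge(\Lambda/\delta)^{Ck}$, then with probability at least $1-\delta$,*
$$\|\hat\pi-\pi^0\|_\circ\le\frac{(\Lambda/\delta)^C}{n}\qquad\text{and}\qquad\max_a\|\hat\pi_a-\pi^0_a\|\le\frac3{\sqrt{\delta n}} .$$

(ii) *If all entries of $\pi^0$ are positive, the rows of $\sqrt n(\hat\pi-\pi^0)$ converge jointly in distribution to $(Z,\dots,Z)$, for a single vector $Z\sim N(0,\Sigma)$.*

Once $n$ passes the threshold, the second bound in (i) does not depend on $m$, $d$ or $p$. By comparison, an analyst who observed the actions and tabulated frequencies would have asymptotic squared error $(1-\|\pi^0_a\|^2)/(np_a)$ in row $a$. To first order, PA-LP estimates a rare action as accurately as a common one.

**Theorem 5.** *Let Assumptions 1 and 2 hold. Let $\Pi$ contain all row-stochastic matrices, and let $\pi^0$ have positive entries.*

(i) *There is $t>0$ with the following property. For all large $n$, every estimator $\check\pi$ satisfies $\Pr_\pi(\|\check\pi-\pi\|_\circ\ge t/n)\ge1/4$ for some $\pi$ whose entries are within $t/n$ of those of $\pi^0$.*

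(ii) *For $s$ with $\sum_js_j=0$, let $\pi^s$ add $s/\sqrt n$ to each row of $\pi^0$. Let $L\ge0$ be bounded and continuous, with convex symmetric sublevel sets. For every estimator and every action $a$,*
$$\sup_{S\text{ finite}}\ \liminf_{n\to\infty}\ \max_{s\in S}\ \mathbb E_{\pi^s}L\big(\sqrt n(\check\pi_a-\pi^s_a)\big)\ge\mathbb E\,L(Z).$$
*PA-LP attains equality.*

### 4.4. Solving for an Optimal Incentive Contract

Incentive constraints involve only differences between rows, so the fast rate carries over to the principal's decision. Let $\upsilon\in\mathbb R^d$ be her values for the outcomes, and let
$$\mathrm{OPT}=\max\{\pi^0_a\cdot(\upsilon-r):\ r\in Q,\ a\text{ optimal at }r\text{ under }\pi^0\}.$$

**Corollary 1.** *Let Assumptions 1 and 2 hold. Let $(\hat a,\hat r)$ maximize $\hat\pi_a\cdot(\upsilon-r)$ subject to $r\in Q$ and $U_a(\hat\pi,r)\ge U_b(\hat\pi,r)+(\log n)/n$ for all $b\ne a$. For each fixed instance, $\hat r$ induces $\hat a$ with probability tending to one, and its true payoff is $\mathrm{OPT}-O_P((\log n)/n)$.*

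## 5. Conclusion

Consistent estimation of agent production does not require the fixed-point condition of KS. With distinct costs and a bounded, connected design that induces every action, differences between actions can be estimated at rate $1/n$ in polynomial time. For positive outcome probabilities, the remaining common shift is estimated efficiently.

We leave open whether, for the uniform design on a cube, both time and sample size can be polynomial in $m$ and $d$ together. Unobserved heterogeneity is another direction, since it can smooth the jumps on which the fast rate depends.

## Endnotes

[^1]: As in the proofs of KS, the outcome depends on the contract only through the action, and no two actions coincide in both cost and distribution.

[^2]: If two candidates coincide, or some action receives no observation in Step 4, output an arbitrary matrix. PA-LP does not use $\Pi$. Its rows sum to one, but entries can be slightly negative where $\pi^0$ is close to zero.

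# Electronic Companion

## EC.1. Results Used in the Proofs

**Fact 1** (Ball 1989, with Brunn's theorem for noncentral sections). A section of $Q$ by an affine subspace of codimension $j$ has volume at most $2^{j/2}$.

**Fact 2** (Arthur and Vassilvitskii 2007). The k-means++ seeding selects $m$ of the input points in polynomial time. The expected sum of squared distances to the nearest center is at most $8(\ln m+2)$ times the minimum over all sets of $m$ centers.

**Fact 3** (Ledoux and Talagrand 1991, Theorem 4.12). Let the functions $\phi_i$ be $L$-Lipschitz and vanish at zero, and let $\epsilon_i$ be independent random signs. For a bounded set of vectors $u$,
$$\mathbb E\sup_u\Big|\sum_i\epsilon_i\phi_i(u_i)\Big|\le2L\,\mathbb E\sup_u\Big|\sum_i\epsilon_iu_i\Big|.$$

**Fact 4** (Van der Vaart 2000, Theorem 8.11 and Lemma 8.14). Consider a model differentiable in quadratic mean, with nonsingular information $I$, and a target with derivative $J$. For losses as in Theorem 5, the local asymptotic minimax risk is at least the expected loss under $N(0,JI^{-1}J^\top)$. An asymptotically linear estimator whose influence function is $JI^{-1}$ times the score has this limit law under every local alternative.

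**Fact 5** (Hoffman 1952). For a fixed linear program with a finite optimum, the distance from a feasible point to the optimal set is at most a constant times its objective gap.

## EC.2. Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** We use an offset symmetrization argument (see Liang et al. 2015). Write $P$ and $P_n$ for population and sample averages, and set
$$\ell_\pi=\|y-g_\pi\|^2-\|y-g^0\|^2=(g^0-g_\pi)\cdot(2y-g^0-g_\pi).$$
Then $|\ell_\pi|\le2$, $P\ell_\pi=P\|g_\pi-g^0\|^2$, and $P\ell_\pi^2\le8P\ell_\pi$. Let $\mathcal F$ consist of all the functions $\ell_\pi$ and $-\ell_\pi^2$.

*Step 1.* On any $2n$ observations, the actions $a_\pi(r^i)$ are determined by the signs of at most $nm^2$ affine functions of $\pi$. These have at most $(2nm^2+1)^{md}$ sign patterns. For a fixed pattern, the values of the functions in $\mathcal F$ are $C$-Lipschitz in the rows. Hence $\mathcal F$ has a $1/n$-net on these observations whose size $\mathcal N$ satisfies $\log\mathcal N\le Cmd\log(mdn)$.

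Let $X_i$ be the observations and $X_i'$ independent copies. Put $W_i=\phi(X_i')-\phi(X_i)$ and $t=1/48$. Exchanging $X_i$ and $X_i'$ multiplies $W_i$ by $-1$. Passing to the net and using $\cosh x\le e^{x^2/2}$ therefore gives
$$\mathbb E\sup_{\phi\in\mathcal F}\exp\sum_i\big(tW_i-t^2W_i^2/2\big)\le C\mathcal N .$$
Use $W_i^2/2\le\phi(X_i)^2+\phi(X_i')^2$, Jensen's inequality in the copies, and Markov's inequality. With probability at least $1-\delta$, every $\phi\in\mathcal F$ then satisfies
$$P\phi-P_n\phi\le t(P\phi^2+P_n\phi^2)+\eta,\qquad \eta=48\log(C\mathcal N/\delta)/n .$$

*Step 2.* Taking $\phi=-\ell_\pi^2$ and using $\ell_\pi^4\le4\ell_\pi^2$ gives $P_n\ell_\pi^2\le2P\ell_\pi^2+C\eta$. Taking $\phi=\ell_\pi$ now gives
$$P\ell_\pi\le P_n\ell_\pi+\tfrac12P\ell_\pi+C\eta .$$
Since $P_n\ell_{\hat\pi^{\rm LS}}\le1/n$, the first claim follows.

Let $\sigma(a)$ index an estimated row nearest to $\pi^0_a$. The prediction bound implies $\sum_ap_a\|\hat\pi^{\rm LS}_{\sigma(a)}-\pi^0_a\|^2\le\varepsilon^2$. If $\varepsilon^2<p\Delta^2/4$, each of these distances is below $\Delta/2$, so $\sigma$ is injective.

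*Step 3.* Take $\delta=n^{-2}$ and apply the Borel–Cantelli lemma. Almost surely, the prediction error tends to zero and every limit point $\pi^*\in\Pi$ is a row permutation of $\pi^0$. The rows of $\pi^*$ are distinct, so ties under $\pi^*$ have probability zero. Along the corresponding subsequence, $g_{\hat\pi^{\rm LS}}(r)\to g_{\pi^*}(r)$ for almost every $r$. Thus $g_{\pi^*}=g^0$ almost surely, and identification gives $\pi^*=\pi^0$. $\square$

**Proof of Proposition 1.** Suppose $g_\pi=g^0$ almost surely. The function $g^0$ takes $m$ distinct values with positive probability. Hence there is a permutation $\sigma$ with $\pi_{\sigma(a)}=\pi^0_a$ and $a_\pi(r)=\sigma(a^0(r))$ almost surely. Ties under $\pi$ have probability zero, so $\pi$ solves (1). This proves (i).

For (ii), consider the continuous function $\max_aU^0_a(r)-\max_aU_a(\pi,r)$. Almost surely it equals $c_{\sigma(a^0(r))}-c_{a^0(r)}$. It therefore takes finitely many values on the support $R$, and is constant there because $R$ is connected. So $c_{\sigma(a)}-c_a$ does not depend on $a$. These differences sum to zero, so they vanish. Distinct costs force $\sigma$ to be the identity. $\square$

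## EC.3. Proofs of Theorems 2 and 3

The following lemma turns variation within cells into covariance with payments.

**Lemma EC.1.** *Let* (2) *hold. For a finite partition of $Q$, let $\mu(r)$ be the mean of $g^0$ on the cell of $r$. Put $V=\mathbb E\|g^0-\mu\|^2$ and $S=\mathbb E[(g^0-\mu)\cdot r]$. Then $V^2\le3m^2KS$.*

**Proof.** Draw a cell according to its probability, and draw $r,r'$ independently from it. Write $a=a^0(r)$ and $b=a^0(r')$. Then
$$2V=\mathbb E\|\pi^0_a-\pi^0_b\|^2,\qquad 2S=\mathbb E[(\pi^0_a-\pi^0_b)\cdot(r-r')].$$
If $a\ne b$, optimality gives
$$(\pi^0_a-\pi^0_b)\cdot(r-r')=[U^0_a(r)-U^0_b(r)]+[U^0_b(r')-U^0_a(r')]\ge\|\pi^0_a-\pi^0_b\|\operatorname{dist}(r,H_{ab}).$$
The probability that $r$ is within $h$ of one of the hyperplanes is at most $\binom m2Kh$. Since rows are at most $\sqrt2$ apart, $V\le\binom m2Kh+\sqrt2S/h$. Minimize over $h>0$. $\square$

**Proof of Theorem 2.** We bound the gain from splitting and the loss from merging. Let $e_t=\mathbb E\|G_t(r)-g^0(r)\|^2$, averaging over the algorithm and a new contract. In round $t$, let $\mu^-$ and $\mu$ be the cell means of $g^0$ before and after splitting. Let $V,S$ refer to the partition before splitting.

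*Step 1.* Splitting reduces the within-cell variance by $\mathbb E_r\|\mu-\mu^-\|^2$. The indicator $\mathbb I\{r_j>\tau\}$ is constant on the new cells, so by Cauchy–Schwarz this reduction is at least
$$\big(\mathbb E_r[(g^0_j-\mu^-_j)\,\mathbb I\{r_j>\tau\}]\big)^2 .$$
The quantity inside the square averages to $S/d$ over $(j,\tau)$. By Lemma EC.1, the expected reduction is at least $V^4/B_0$, where $B_0=9m^4K^2d^2$.

*Step 2.* Condition on the split partition, which has at most $2N$ cells. If a cell of probability $w$ receives $n_0$ observations, the conditional mean squared error of its average is at most $2/(n_0+1)$. Also $\mathbb E[1/(n_0+1)]\le1/(N^2w)$. Hence $\mathbb E\|\hat\mu-\mu\|^2\le4/N$.

The values of $\mu$ lie in the convex hull of the rows, which is contained in a ball of radius one and dimension at most $k-1$. Put $\rho=3N^{-1/(k+1)}$. Partition the hull into at most $(3/\rho)^{k-1}$ sets of diameter at most $2\rho$. The probability that no reference contract has its value of $\mu$ in the same set as $\mu(r)$ is at most $(3/\rho)^{k-1}/N=N^{-2/(k+1)}$.

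Otherwise, let $r'$ be the first such reference contract. Given the set, $r'$ has the same law as $r$, and
$$\|G_t(r)-\hat\mu(r)\|\le\|\hat\mu(r)-\mu(r)\|+2\rho+\|\hat\mu(r')-\mu(r')\| .$$
It follows that $\mathbb E\|G_t-\mu\|^2\le\eta:=CN^{-2/(k+1)}$.

*Step 3.* Since $G_t$ is constant on the split cells, its squared error is the within-cell variance plus $\mathbb E_r\|G_t-\mu\|^2$. Moreover, $V$ is at most the squared error of $G_{t-1}$. The map $x\mapsto x-x^4/B_0$ is increasing and concave on $[0,2]$, so
$$e_t\le e_{t-1}-e_{t-1}^4/B_0+\eta .$$
Let $x^*=(B_0(\eta+2/N))^{1/4}$. While the sequence exceeds $x^*$, it falls by at least $2/N$ per round. Once it is at most $x^*$, it stays so. As $e_0\le2$,
$$e_N\le x^*\le Cm\sqrt{Kd}\;n^{-1/(6k+6)} .$$

*Step 4.* Apply Fact 2, comparing with the true rows as centers. In the last batch, the expected average squared distance from $g^0(r^i)$ to the center assigned to $G_N(r^i)$ is at most $Ce_N\log m$. The empirical law of $g^0(r^i)$ in that batch has expected total variation distance at most $\sqrt m/(2N)$ from its population law. Its expected squared Wasserstein distance is therefore at most $\sqrt m/N$. The triangle inequality completes the proof. $\square$

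**Proof of Theorem 3.** We draw a random instance and show that a fixed query has nearly the same expectation on almost all draws. Put $\ell=6s+1$, $L=2^s$ and $D=\ell L$.

*Step 1.* By Hoeffding's inequality, a uniform word in $\mathbb F_2^{6s}$ has weight at most $s$ with probability at most $e^{-4s/3}<2^{-s}$. A union bound over the combinations of $s$ random words gives an $s$-dimensional subspace whose nonzero words have weight greater than $s$. Append a zero coordinate to obtain $\mathcal W\subset\mathbb F_2^\ell$, and let $\mathcal C=\mathcal W^\perp$. The code $\mathcal C$ has density $1/L$.

Arrange $D$ coordinates uniformly at random into $L$ ordered blocks of length $\ell$, and draw $z\in\mathbb F_2^D$ uniformly. Say that $x\in\mathbb F_2^D$ *satisfies* block $B$ if $(x+z)_B\in\mathcal C$. The instance is as follows.

- The outcomes are the $d=2D\le m$ pairs $(j,\sigma)$ with $j\le D$ and $\sigma\in\mathbb F_2$.
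- There is an action for each block $B$ and each satisfying assignment $(\sigma_j)_{j\in B}$. This gives $m=2^\ell$ actions, with costs $c_a=a/(8\ell m)$.
- With probability $1/2$, an action produces a uniform outcome. Otherwise it produces $(j,\sigma_j)$ for a uniform $j\in B$.
- To generate a contract, draw $x$ uniformly among the vectors that satisfy exactly one block. Set $r_{(j,\sigma)}=\frac12\mathbb I\{x_j=\sigma\}$, and add independent noise uniform on $[0,1/(4\ell)]$ to each coordinate.

Apart from a term common to all actions, the action that matches $x$ earns at least $1/4$. Every other action earns at most $1/4-1/(8\ell)$. Costs differ by less than $1/(8\ell)$, so the matching action is chosen and $p_a=1/m$. Distinct rows differ by $1/(2\ell)$ in some entry. Fact 1, applied given $x$, yields $K\le12\ell$.

*Step 2.* Equivalently, draw $j$ uniformly, and then draw $x$ satisfying only the block of $j$. Report $(j,x_j)$ with probability $1/2$ and a uniform outcome otherwise. Let $F_j$ be the density of $x$ given $j$, relative to the uniform law. The expectation of a query then has the form $D^{-1}\sum_j\langle q_j,F_j\rangle$, where $|q_j|\le1$ and $q_j$ does not depend on the instance.

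Since $(1-1/L)^{L-1}\ge1/e$, we have $F_j\le eL$. Its Fourier coefficients thus satisfy $\sum_T\hat F_j(T)^2\le eL$. The function $F_j$ is invariant under adding a word of $\mathcal C$ to any block. So $\hat F_j(T)\ne0$ requires the restriction of $T$ to every block to lie in $\mathcal W$. For nonempty $T$, this implies
$$s\le|T\setminus\{j\}|\le D-L\le D-1-s .$$
By symmetry under permutations that fix $j$,
$$\mathbb E\,\hat F_j(T)^2\le eL\Big/\binom{D-1}{s}\le eL^{1-s}\qquad(T\neq\emptyset).$$
The random shift $z$ makes distinct coefficients orthogonal. By Parseval's identity and Jensen's inequality, the query's expectation differs from the fixed value $D^{-1}\sum_j\hat q_j(\emptyset)$ by at most $eL^{1-s}$ in mean square.

*Step 3.* Let the oracle return this fixed value whenever it is allowed to. Except with probability $eML^{1-s}/\tau^2$, the run coincides with the run that receives only fixed values. The output of that run is independent of the instance.

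A vector at distance less than $1/(4\ell)$ from a row reveals a block, by thresholding its entries at $1/(2d)+1/(4\ell)$. A fixed set of $\ell$ coordinates is a block with probability $L/\binom D\ell\le L^{1-\ell}$. Therefore
$$\tfrac12\le eML^{1-s}/\tau^2+mL^{1-\ell}.$$
The last term is at most $1/4$, and $4e<11$. $\square$

## EC.4. Proof of Proposition 2

Each $H_{ab}$ meets $Q$, because both actions are chosen in $Q$. Hence $\gamma\le\min\{1,\sqrt d\,\Delta\}$.

*Step 1.* Fix $a\ne b$. For an affine function $\psi$, define
$$[\psi]=\inf_{t\in\mathbb R}\ \max_Q\,|\psi-t(U^0_a-U^0_b)| .$$
We claim that, with $\varrho=p\Delta/(mK)\le1$ and $l\ne a,b$,
$$[U^0_a-U^0_l]\ge\varrho,\qquad [r_j],\,[1-r_j]\ge\tfrac12,\qquad[v\cdot r]\ge\gamma\|v\|_1/4 .\tag{EC.1}$$

By (2), the probability that a given action's utility is within $\varrho$ of another's is less than $p$. So each action beats all others by $\varrho$ somewhere in $Q$. The coefficients of $(1-t)U^0_a+tU^0_b-U^0_l$ sum to zero, and the largest in absolute value is at least one. Up to sign, this function is therefore a combination of one action's advantages over the other two, with nonnegative weights of total at least one. This gives the first bound.

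The second bound holds because $U^0_a-U^0_b$ takes the same value at $0$ and at $(1,\dots,1)$.

For the third, suppose $|v\cdot r-t(U^0_a-U^0_b)|\le S$ on $Q$. Evaluation at $0$ gives $|t|\le S/\gamma$. The oscillation over $Q$ gives $\|v-t(\pi^0_a-\pi^0_b)\|_1\le2S$. Thus $\|v\|_1\le4S/\gamma$.

*Step 2.* We prove (i). By (EC.1), $H_{ab}\ne H_{al}$, so triple ties lie in finitely many affine subspaces of codimension at least two. Removing them from the open set in Assumption 2 leaves a connected set. The regions where the individual actions are optimal form a finite cover of it by nonempty, relatively closed sets. Their intersection graph is therefore connected.

For each edge $ab$, choose a point of intersection. On a small ball around it, $f$ is bounded away from zero and every other action trails both $a$ and $b$ by a positive amount. Let $F$ be the concentric disc in $H_{ab}$ of half the radius. Since $c_a\ne c_b$, the hyperplane misses the origin, so $F$ spans $\mathbb R^d$. The form $\int_F(v\cdot x)^2dx$ is then positive definite, and every sufficiently small $\lambda$ works.

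For a nearby matrix, keep the ball and project the disc onto the new hyperplane. The margins and the quadratic form vary continuously, so one $\lambda$ serves on a neighborhood.

*Step 3.* We turn to (ii), with $K=3B$. Let $F_{ab}$ be the set of points of $Q$ where both $a$ and $b$ are optimal. Divide the actions into two nonempty groups, and let $w$ be the volume on which the first group is chosen. Then $w(1-w)\ge p/(2B)$.

The Efron–Stein inequality bounds $w(1-w)$ by the sum, over the $d$ coordinate directions, of the measure of lines on which the group changes. Each such line meets a face $F_{ab}$ between the groups, and projection does not increase area. Some such face therefore has area at least
$$\alpha=p/(2Bdm^2).$$
So the pairs whose faces have area at least $\alpha$ form a connected graph. Fix one of these pairs.

*Step 4.* For $[\psi]>0$ and $\epsilon\le1/2$, we claim
$$\operatorname{area}\{x\in H_{ab}\cap Q:\ |\psi(x)|\le\epsilon[\psi]\}\le8\sqrt d\,\epsilon .\tag{EC.2}$$
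Subtract a multiple of $U^0_a-U^0_b$ so that $\nabla\psi$ is parallel to $H_{ab}$. If the set is nonempty, then $[\psi]\le\epsilon[\psi]+\sqrt d\,\|\nabla\psi\|$. The set thus lies in a slab of $H_{ab}$ of width at most $4\sqrt d\,\epsilon$. Its cross-sections have volume at most $2$ by Fact 1, which proves the claim.

Take $\epsilon=\alpha/(32\sqrt d(m+2d))$. Obtain $F$ from $F_{ab}$ by deleting the sets in (EC.2) for the functions $U^0_a-U^0_l$, $r_j$ and $1-r_j$. At most area $\alpha/4$ is deleted. On $F$, every coordinate lies in $[\epsilon/2,1-\epsilon/2]$, and every other action trails by at least $\epsilon\varrho$. For each $v\neq0$, (EC.1) and (EC.2) also give $|v\cdot x|\ge\epsilon\gamma\|v\|_1/4$ on a part of $F$ of area at least $\alpha/2$.

Utility differences are $\sqrt2$-Lipschitz, so Definition 1 holds with
$$\lambda=\min\{1/B,\ \epsilon\varrho/3,\ \alpha\epsilon^2\gamma^2/32\}.$$
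Together with $\Delta\ge\gamma/\sqrt d$, this gives the bound on $\Lambda$. $\square$

## EC.5. Proof of Theorem 4

One curvature bound serves for both kinds of linear program in Algorithm 2.

**Lemma EC.2.** *Let $\lambda$ be a boundary constant. Let $U'_a(r)=U^0_a(r)+D_a\cdot r-\kappa_a$, where $D=0$ or $\kappa=0$. Suppose*
$$s:=\max_{a,b}\big(\|D_a-D_b\|_1+|\kappa_a-\kappa_b|\big)\le\lambda\Delta/4 .$$
*Let $\mathcal E$ be the set of contracts at which $U^0$ and $U'$ have unique, different maximizers, and every other action trails both of them by at least $\lambda$ under $U^0$. Then*
$$\mathbb E\Big[\big(\max_lU'_l(r)-U'_{a^0(r)}(r)\big)\,\mathbb I\{r\in\mathcal E\}\Big]\ge\frac{\lambda^2s^2}{4m^2}.$$

**Proof.** By connectedness, some linked pair has $\|D_a-D_b\|_1+|\kappa_a-\kappa_b|\ge s/m$. Put $\psi(x)=(D_a-D_b)\cdot x-(\kappa_a-\kappa_b)$. Definition 1(ii), applied to a basis vector, shows that $F$ has area at least $\lambda$. In both cases, therefore, $\int_F\psi^2\ge\lambda s^2/m^2$.

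On the line $x+t\nu_{ab}$ through $x\in F$,
$$U^0_a-U^0_b=\|\pi^0_a-\pi^0_b\|\,t,\qquad U'_a-U'_b=\alpha t+\psi(x),$$
where $3\Delta/4\le\alpha\le2$. The two differences have opposite signs for $t$ strictly between $0$ and $-\psi(x)/\alpha$. This interval lies in $[-\lambda,\lambda]$. Since $s<\lambda$, no other action is optimal there under $U'$, so these points belong to $\mathcal E$.

The integral of $|\alpha t+\psi(x)|$ over the interval is $\psi(x)^2/(2\alpha)\ge\psi(x)^2/4$. Use $f\ge\lambda$ and integrate over $F$. $\square$

**Proof of Theorem 4.** We follow the steps of Algorithm 2. The symbol $\Gamma$ denotes a power of $\Lambda/\delta$ with an absolute exponent, which may change between uses. Each of $m,d,K,1/p,1/\gamma,1/\lambda,1/\Delta$ is at most $\Lambda$, and $\Lambda\ge8$. Since $k\chi\ge1/36$, a large enough constant in the hypothesis on $n$ ensures $\Gamma n^{-\chi}\le1$ for each of the finitely many $\Gamma$ below. We discard five events of probability at most $\delta/10$, and one of probability at most $\delta/2$.

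*Step 1 (Candidates).* By Theorem 2 and Markov's inequality, $W^2\le\Gamma n^{-4\chi}$ outside an event of probability $\delta/10$. Each true row then has a candidate within
$$\varepsilon_0:=W/\sqrt p\le\Gamma n^{-2\chi}\le\Delta/4 .$$
These candidates are distinct. For the analysis, index them so that $\|v_a-\pi^0_a\|\le\varepsilon_0$. Mass transported between different indices moves at least $3\Delta/4$, so $\sum_a|q_a-p_a|\le4W^2/\Delta^2$.

*Step 2 (Labels).* Let
$$\Phi(\kappa)=\mathbb E\max_a(\pi^0_a\cdot r-\kappa_a)+\sum_ap_a\kappa_a .$$
With $U'_a=\pi^0_a\cdot r-\kappa_a$, we have $\Phi(\kappa)-\Phi(c)=\mathbb E[\max_lU'_l-U'_{a^0}]$. Put $s=\min\{\lambda\Delta/4,\gamma/2\}$. By Lemma EC.2, this difference is at least $1/\Gamma$ on
$$\mathcal B=\{\kappa:\ \min_a(\kappa_a-c_a)=0,\ \max_a(\kappa_a-c_a)=s\}.$$

The function $\max_a(\pi^0_a\cdot r-\kappa_a)$ varies by at most one over $r\in Q$, and it is 1-Lipschitz in $\|\kappa\|_\infty$. Apply Hoeffding's inequality on a grid of mesh $1/n$ in $c+[0,s]^m$, and add the errors from Step 1. Outside an event of probability $\delta/10$, the difference $\Phi_n(\kappa)-\Phi_n(c)$ is within $\Gamma n^{-2\chi}$ of $\Phi(\kappa)-\Phi(c)$ on $\mathcal B$. It is therefore positive there.

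The function $\Phi_n$ is convex and invariant under adding a constant to $\kappa$. So for any minimizer, the coordinates of $\hat\kappa-c$ differ by less than $s\le\gamma/2$. The labels are thus correct, and $\tilde\pi_a=v_a$.

*Step 3 (Differences).* We have $\|\tilde\pi-\pi^0\|_\circ\le2\sqrt d\,\varepsilon_0\le2^T/n$, and every stage has $2h\le\lambda\Delta/4$. Condition on the past at stage $t$, and suppose $\|\theta-\pi^0\|_\circ\le h$. Let $M_n$ be the objective of (3), and let $M$ be its conditional expectation. Let $\theta^*$ be the common shift of $\pi^0$ whose first row is $\theta_1$. This matrix is feasible.

An action optimal under a feasible $\theta'$ is within $h$ of optimal under $\theta$. At a retained contract with pair $a<b$, we therefore have $a^0\in\{a,b\}$ and
$$\max\{u(\theta'),0\}-\mathbb I\{a^0=a\}\,u(\theta')=\max_lU_l(\theta',r)-U_{a^0}(\theta',r).$$
The right side is nonnegative and vanishes at $\theta^*$.

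Apply Lemma EC.2 with $D=\theta'-\pi^0$. Every contract in $\mathcal E$ is retained: its two maximizers are within $h$ of optimal under $\theta$, and all other actions trail by at least $\lambda-h>h$.

At retained contracts, $|u(\theta')|\le2h$ for every feasible $\theta'$. Taking $\theta'=\theta^*$ and using (2) bounds the retention probability by $\Gamma h$. Also $|z|\le3/\Delta$ and $|\mathbb E[z\mid r]-\mathbb I\{a^0=a\}|\le2\varepsilon_0/\Delta$. Together these give
$$M(\theta')-M(\theta^*)\ge\frac{\lambda^2}{4m^2}\|\theta'-\pi^0\|_\circ^2-\Gamma\varepsilon_0h^2 .\tag{EC.3}$$

Let $X=\sup_{\theta'}|(M_n-M)(\theta')-(M_n-M)(\theta)|$, over feasible $\theta'$. Each summand of (3) is $(1+3/\Delta)$-Lipschitz in $u_i$. The increment $u_i(\theta')-u_i(\theta)$ is the inner product of $\theta'-\theta$ with a matrix of Frobenius norm at most $\sqrt{2d}$. We take this matrix to be zero if $i$ is not retained. The Frobenius norm of $\theta'-\theta$ is at most $\sqrt m\,h$. Symmetrization, Fact 3 and Cauchy–Schwarz yield
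$$\mathbb E X\le\Gamma h\sqrt{\Pr(\text{retained})/n_t}\le\Gamma h\sqrt{h/n_t}.$$

Say that the stage *fails* if its solution has $\|\theta'-\pi^0\|_\circ>h/2$. By (EC.3), failure implies $2X\ge\lambda^2h^2/(32m^2)$. Its conditional probability is therefore at most
$$\Gamma/\sqrt{n_th}\le\Gamma\,t\,2^{-t/2}.$$

Choose $t_0\le T$ with $2^{t_0}\le\Gamma$ so that these bounds sum to at most $\delta/10$ over $t\ge t_0$. A successful stage supplies the hypothesis of the next one. If stages $T,\dots,t_0$ succeed, the error after them is at most $2^{t_0-1}/n$. The remaining stages move $\theta$ by at most $\sum_{t<t_0}2^t/n$ in total. Hence the final $\theta$ satisfies
$$\|\theta-\pi^0\|_\circ\le\Gamma/n .\tag{EC.4}$$
The common shift does not change this seminorm, so the first bound in (i) follows.

*Step 4 (Common shift).* By (EC.4), a misassigned contract has $|U^0_a-U^0_b|\le\Gamma/n$ for some $a\ne b$. This is a nonrandom set of probability at most $\Gamma/n$. Outside an event of probability $\delta/10$, it contains at most $\Gamma$ observations. Define
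$$\bar E_a=\frac1{np_a}\sum_i\mathbb I\{a^0(r^i)=a\}(y^i-\pi^0_a).$$
By Chebyshev's inequality, outside another event of probability $\delta/10$, all $\|\bar E_a\|_1$ and all errors in the sample frequencies of the true actions are at most $\Gamma/\sqrt n$. Consequently,
$$|\hat p_a-p_a|\le\Gamma/\sqrt n,\qquad\|\omega_a-\pi^0_a-\bar E_a\|_1\le\Gamma/n .$$
The weights $w_{aj}=\hat p_a/(\omega_{aj}+n^{-1/4})$ are thus within factors $1\pm\Gamma n^{-1/4}$ of $\bar w_{aj}=p_a/(\pi^0_{aj}+n^{-1/4})$.

For a matrix $E$, the zero-sum minimizer of $\sum_{a,j} w_{aj}(s_j-E_{aj})^2$ is
$$\mathcal L_w(E)=x-\beta^w\frac{\sum_jx_j}{\sum_j\beta^w_j},\qquad \beta^w_j=\frac1{\sum_aw_{aj}},\quad x_j=\beta^w_j\sum_aw_{aj}E_{aj}.$$
This map is linear, and it sends a matrix whose rows all equal one zero-sum vector to that vector. Its coefficients are bounded by one, and they change by at most $\Gamma n^{-1/4}$ when $\bar w$ replaces $w$.

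By (EC.4), $\theta-\pi^0$ is a common zero-sum shift plus a matrix of norm at most $\Gamma/n$. The shift cancels in $\hat\pi_a=\theta_a+\mathcal L_w(\omega-\theta)$. Therefore
$$\max_a\big\|\hat\pi_a-\pi^0_a-\mathcal L_{\bar w}(\bar E)\big\|\le\Gamma n^{-3/4}.\tag{EC.5}$$

*Step 5 (Main term).* Define $\Sigma_n$ as in (4), using $\beta^{\bar w}$ in place of $\beta$. Then
$$\mathcal L_{\bar w}(\bar E)=\frac1n\sum_i\Sigma_n\zeta^i,\qquad\zeta^i_j=\frac{y^i_j-g^0_j(r^i)}{g^0_j(r^i)+n^{-1/4}} .$$
The $\zeta^i$ are independent and centered, with covariance at most $\operatorname{diag}(1/\beta^{\bar w})$. Direct multiplication gives $\Sigma_n\operatorname{diag}(1/\beta^{\bar w})\Sigma_n=\Sigma_n$. A harmonic mean is at most the arithmetic mean, so
$$n\,\mathbb E\|\mathcal L_{\bar w}(\bar E)\|^2\le\operatorname{tr}\Sigma_n\le1+dn^{-1/4}\le2 .$$
Outside an event of probability $\delta/2$, the main term has norm at most $2/\sqrt{\delta n}$. With (EC.5), this proves (i).

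For (ii), fix an instance with positive entries. Then $\Sigma_n\to\Sigma$. Removing $n^{-1/4}$ from $\zeta^i$ changes it by a centered vector of vanishing variance. Since $\delta$ is arbitrary in (EC.5),
$$\sqrt n(\hat\pi_a-\pi^0_a)=\frac1{\sqrt n}\sum_i\Sigma\zeta^{0,i}+o_P(1),\qquad\zeta^{0,i}_j=\frac{y^i_j}{g^0_j(r^i)}-1 .\tag{EC.6}$$
The covariance of $\zeta^{0,i}$ is $\operatorname{diag}(1/\beta)-\mathbf 1\mathbf 1^\top$, and $\Sigma\mathbf 1=0$. The summands thus have covariance $\Sigma$. They do not depend on $a$, so the central limit theorem gives (ii). $\square$

## EC.6. Proofs of Theorem 5 and Corollary 1

**Proof of Theorem 5.** (i) Obtain $\pi'$ from $\pi^0$ by moving mass $t/n$ between two entries of the first row. Then $\|\pi'-\pi^0\|_\circ=2t/n$. The chosen action changes only if $|U^0_1-U^0_b|\le t/n$ for some $b\ne1$. By (2), the total variation distance between the two laws of the sample is at most $t(1+mK/\Delta)$.

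Choose $t$ so that this bound equals $1/2$. No estimate is within distance less than $t/n$ of both matrices. The two error probabilities therefore sum to at least $1/2$.

(ii) Adding a small zero-sum vector $s$ to every row leaves all choices unchanged. This submodel has conditional outcome probabilities $g^0(r)+s$, which are bounded away from zero, so it is differentiable in quadratic mean. Its score in direction $s$ is $s\cdot\zeta^0$, and its information is the quadratic form $\sum_js_j^2/\beta_j$.

Let the columns of $J$ be a basis of the zero-sum vectors, and let $I=J^\top\operatorname{diag}(1/\beta)J$. Both $JI^{-1}J^\top x$ and $\Sigma x$ maximize $2s\cdot x-\sum_js_j^2/\beta_j$ over zero-sum $s$. Hence $JI^{-1}J^\top=\Sigma$. Fact 4 gives the lower bound and, by (EC.6), equality for PA-LP. $\square$

**Proof of Corollary 1.** Put $\tau_n=(\log n)/n$. By Theorem 4, with probability tending to one, $\hat\pi$ is bounded and $\|\hat\pi-\pi^0\|_\circ<\tau_n$. On this event, any feasible pair $(a,r)$ has $a$ as the unique true response to $r$.

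Each action is uniquely optimal at some point of $Q$. Any contract at which that action is optimal can be moved a distance $O(\tau_n)$ toward this point to obtain a true margin of $2\tau_n$. The resulting pair is feasible for the estimated program. So for every pair $(a,r^*)$ attaining OPT,
$$\hat\pi_{\hat a}\cdot(\upsilon-\hat r)\ge\hat\pi_a\cdot(\upsilon-r^*)-O(\tau_n).\tag{EC.7}$$

Let $G\ge0$ be the true payoff shortfall of $\hat r$. Consistency and (EC.7) give $G\to0$ in probability. There are finitely many actions, so with probability tending to one, $\hat a$ belongs to an optimal pair.

By Fact 5, there is then an optimal pair $(\hat a,r^*)$ with $\|\hat r-r^*\|=O(G)$. Applying (EC.7) to it yields
$$G=\pi^0_{\hat a}\cdot(\hat r-r^*)\le O(\tau_n)+\|\hat\pi_{\hat a}-\pi^0_{\hat a}\|\,\|\hat r-r^*\|=O(\tau_n)+o_P(1)\,G .$$
Hence $G=O_P(\tau_n)$. $\square$
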